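\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Law}{\operatorname{Law}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[Consensus-based optimization without consensus]{Consensus-based optimization without consensus:\\ the mean-field equation with large isotropic noise}
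\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, McKean--Vlasov equations, long-time behaviour, Harnack inequality, moving planes.}
\subjclass[2020]{60H10, 35Q84, 35B40, 90C26.}

\begin{document}

\begin{abstract}
We study the mean-field equation of isotropic Consensus-Based Optimization in $\R^d$, with drift $\lambda$, noise intensity $\sqrt{2\theta}$ and inverse temperature $\beta$, when $\lambda<(d-2)\theta$. The objective has polynomially growing local Lipschitz constants, two-sided power growth and a unique global minimizer. The initial law has finite variance and a bounded density, with arbitrary support. No consensus forms in this regime: the mass of every ball decays exponentially. We prove that the consensus point locates the minimizer nonetheless. Its asymptotic error vanishes as $\beta\to\infty$, uniformly in the initial law, and it converges to the minimizer under every piecewise constant schedule $\beta_t\to\infty$. If $\lambda<(d-6)\theta$ and the objective is $C^3$ and non-degenerate at its minimizer, the asymptotic error is $O(1/\beta)$ for all $\beta$ above a threshold that does not depend on the initial law, and this order is optimal. If the objective is also even about its minimizer, as the Rastrigin and Griewank functions are, the consensus point converges to the exact minimizer at each such fixed $\beta$. The proofs rest on an asymptotic Harnack inequality and on a reflection principle for the small part of the law that has not escaped.
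\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM} searches for the global minimizer $x_*$ of a non-convex function $f\colon\R^d\to\R$ using only values of $f$. Each of $N$ agents drifts towards a weighted mean of the population, and is perturbed by a noise proportional to its distance from that mean. For the original, isotropic, noise, the limit $N\to\infty$ is the McKean--Vlasov equation
\begin{equation}\label{eq:CBO}
\de X_t=-\lambda(X_t-m_t)\,\de t+\sqrt{2\theta}\,|X_t-m_t|\,\de B_t,\qquad \rho_t=\Law(X_t),
\end{equation}
where $\lambda,\theta>0$, $B$ is a $d$-dimensional Brownian motion, and
\begin{equation}\label{eq:m}
m_t=\cM_\beta(\rho_t)\coloneqq\frac{\int x\,e^{-\beta f(x)}\,\de\rho_t(x)}{\int e^{-\beta f(x)}\,\de\rho_t(x)}.
\end{equation}
The \emph{consensus point} $m_t$ is the estimate of $x_*$ that the method produces, and $\beta>0$ is the inverse temperature.

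On bounded time intervals, \eqref{eq:CBO}--\eqref{eq:m} is well posed for all $\lambda,\theta$ \cite{CCTT,GHV}. Baldi \cite{Baldi} recently derived this by truncating the fields when a moment of $\rho_t$ becomes large, and proved uniqueness among solutions whose consensus point is bounded. His argument thus involves two notions of boundedness, one for the moments and one for $m_t$, which are equivalent on $[0,T]$. Our starting question is what happens on $[0,\infty)$ when the noise is large. The moments then diverge, and no truncation level works for all times. Does the consensus point remain bounded, and does it still find $x_*$?

The established convergence theory for \eqref{eq:CBO} concerns small noise, $\lambda>d\theta$ (usually written $2\lambda>d\sigma^2$, with $\sigma^2=2\theta$). Carrillo, Choi, Totzeck and Tse \cite{CCTT} proved consensus formation near $x_*$ for well-prepared data. Fornasier, Klock and Riedl \cite{FKR} showed that, if $x_*$ lies in the support of $\rho_0$, any prescribed accuracy is reached at some finite time, provided $\beta$ exceeds a threshold depending on the accuracy and on $\rho_0$. Positivity of solutions, aimed at removing the support condition, is established in \cite{FS,Sun}. The dependence of the condition $\lambda>d\theta$ on the dimension motivated the anisotropic model of \cite{CJLZ}. For modified dynamics whose noise does not vanish at $m_t$, convergence on an infinite horizon is studied in \cite{BDP,FHKM,HKS}.

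We leave the dynamics unchanged and consider the opposite regime
\begin{equation}\label{eq:alpha}
\alpha\coloneqq\frac12\Bigl(d-2-\frac{\lambda}{\theta}\Bigr)>0,
\end{equation}
which contains any given pair $\lambda,\theta$ once $d$ is large. Dirac masses are stationary, so some solutions must be excluded. We call a solution \emph{admissible} if $\rho_0$ has a finite second moment and at least one of the following holds: $\rho_0$ has a bounded density, or $t\mapsto m_t$ is not constant. Nothing is required of the location or the width of $\rho_0$. The objectives are those of \cite{Baldi,GHV} with a positive growth exponent $\ell$; see Definition~\ref{def:O}. By a \emph{schedule} we mean a right-continuous, piecewise constant function $t\mapsto\beta_t$ with $\inf_t\beta_t>0$ and finitely many jumps on bounded intervals.

\begin{thm}\label{thm:A}
Let $\lambda<(d-2)\theta$, and let $f\in\cO(q,\ell)$, with $\ell>0$, have a unique global minimizer $x_*$. There is a function $\varepsilon\colon(0,\infty)\to(0,\infty)$, depending only on $f,d,\lambda,\theta$ and vanishing at infinity, such that for every $\beta>0$ and every admissible solution of \eqref{eq:CBO}--\eqref{eq:m}:
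\begin{enumerate}[\upshape(i)]
\item $\lim_{t\to\infty}t^{-1}\log\rho_t(D)=-\theta\alpha^2$ for every ball $D\subset\R^d$;
\item $m$ is bounded on $[0,\infty)$, and $\limsup_{t\to\infty}|m_t-x_*|\le\varepsilon(\beta)$.
\end{enumerate}
If $\beta$ is replaced by any schedule with $\beta_t\to\infty$, every admissible solution satisfies $m_t\to x_*$.
\end{thm}

Our main result concerns slightly larger noise, namely $\alpha>2$.

\begin{thm}\label{thm:B}
Let $\lambda<(d-6)\theta$. Let $f$ be as in Theorem~\ref{thm:A}, of class $C^3$ near $x_*$, with positive definite Hessian at $x_*$. There exist $\beta_0,C_0>0$, depending only on $f$ and $d$, such that for every $\beta\ge\beta_0$ and every admissible solution of \eqref{eq:CBO}--\eqref{eq:m},
\begin{equation}\label{eq:B1}
\limsup_{t\to\infty}|m_t-x_*|\le \frac{C_0}{\beta}.
\end{equation}
If moreover $f(x_*+y)=f(x_*-y)$ for all $y\in\R^d$, then
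\begin{equation}\label{eq:B2}
|m_t-x_*|\le C\exp(-c\,t^{1/3})\qquad\text{for all }t\ge0,
\end{equation}
with constants $C,c>0$ that may depend on the solution.
\end{thm}

Estimate \eqref{eq:B2} applies to the Rastrigin and Griewank functions, composed with any invertible affine map. For them, a single finite $\beta$ yields the exact global minimizer from every admissible initial law. Without symmetry, the order $1/\beta$ in \eqref{eq:B1} is attained (Remark~\ref{rem:sharp}). The independence of the initial law in both theorems is a genuine effect of large noise: it fails whenever $\lambda>d\theta$ (Section~\ref{subsec:small}).

The results have three limitations. They concern the mean-field equation; by Theorem~\ref{thm:A}(i), a system of $N$ agents should not be expected to follow it beyond times of order $\log N$. We do not claim that $m_t$ has a limit when $\beta$ is fixed and $f$ is not symmetric. Finally, we do not know whether Theorem~\ref{thm:B} extends to $0<\alpha\le2$.

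\subsection{Plan of the paper.}
Section~\ref{sec:strategies} compares the small-noise argument with ours. Section~\ref{sec:assumptions} gives the assumptions on $f$ and a first bound on $m$. In Section~\ref{sec:flow} we represent \eqref{eq:CBO} by a flow of random similarities. Theorem~\ref{thm:A} is proved in Section~\ref{sec:harnack}, and Theorem~\ref{thm:B} in Section~\ref{sec:reflection}.

\subsection{Notation and preliminaries.}
We write $|x|$, $|x|_1$, $|x|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, $B_R(x)$ for an open ball, and $B_R=B_R(0)$. The constants $C,c>0$ may change from line to line and never depend on $t$. We set
\[
\cL_m\varphi(x)\coloneqq-\lambda(x-m)\cdot\nabla\varphi(x)+\theta|x-m|^2\Delta\varphi(x),\qquad \psi(x)\coloneqq(1+|x|)^{-d-1},
\]
and, for a Lipschitz function $\varphi$,
\[
\|\varphi\|\coloneqq\operatorname*{ess\,sup}_{x\in\R^d}\,(1+|x|)^d\bigl(|\varphi(x)|+|\nabla\varphi(x)|\bigr).
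\]

Two standard facts about a $d$-dimensional Brownian motion $W$ will be used. First, a continuous local martingale $\eta$ with brackets $\langle\eta^i,\eta^j\rangle_s=\delta_{ij}\Theta_s$ can be written, on an enlarged space, as $\eta_s=\eta_0+W_{\Theta_s}$, with $W$ independent of $\eta_0$ \cite[Chapter V, \S1]{RY}. We call such a martingale \emph{isotropic}. Second, for $0<p<d-2$ and $U\ge0$,
\begin{equation}\label{eq:BM}
\E\sup_{u\ge U}|x+W_u|^{-p}\le C\min\bigl\{|x|^{-p},U^{-p/2}\bigr\}.
\end{equation}
Indeed, $x+W$ hits $B_r$ with probability $\min\{1,(r/|x|)^{d-2}\}$, which gives the first bound. The second follows from the first, the Markov property, and $\E|x+W_U|^{-p}\le CU^{-p/2}$.

\section{Strategies for the study of the long-time behaviour}\label{sec:strategies}

\subsection{The established argument for small noise.}\label{subsec:small}
Let $\bar x_t$ and $V_t$ be the mean and the variance of $\rho_t$. It\^o's formula gives
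\begin{equation}\label{eq:variance}
\bar x_t'=\lambda(m_t-\bar x_t),\qquad V_t'=-2(\lambda-d\theta)V_t+2d\theta\,|m_t-\bar x_t|^2 .
\end{equation}
The proofs in \cite{CCTT,FKR} combine second-moment identities of this kind with the Laplace principle. In \cite{FKR} the latter requires $\rho_t(B_r(x_*))\ge e^{-c\beta}$, while the available lower bound on this mass decays exponentially in $t$. This limits the time horizon and ties $\beta$ to $\rho_0$.

When $\lambda>d\theta$, the dependence on $\rho_0$ cannot be removed. The weight $w=e^{-\beta f}$ is positive and globally Lipschitz for our objectives, so
\[
|m_t-\bar x_t|=\frac{\bigl|\E[(X_t-\bar x_t)(w(X_t)-w(\bar x_t))]\bigr|}{\E\,w(X_t)}\le CV_t
\]
as long as $|\bar x_t-\bar x_0|\le1$ and $V_t$ is small. Fix $\beta$ and any point $\bar x_0$. If $V_0$ is small enough, \eqref{eq:variance} shows that $V_t$ decays exponentially and that $|m_t-\bar x_0|\le CV_0$ for all $t$.

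\subsection{An approach for large noise: the shape of the remaining mass.}
Under \eqref{eq:alpha} the mass near $x_*$ does tend to zero. However, \eqref{eq:m} is unchanged when $\rho_t$ is multiplied by a constant, so only the shape of $\rho_t$ matters. If $m$ is frozen at the origin, $\log|X_t|$ is a Brownian motion with drift $2\theta\alpha$, and the law of a particle started at $x\ne0$ becomes locally proportional to $|\cdot|^{\alpha-d}$. This profile is comparable to its own averages, and it is superharmonic exactly when $\alpha\ge2$.

We show that these properties persist, up to a negligible error, when $m$ moves (the second one for $\alpha>2$). The law $\rho_t$ is a mixture of images of $\rho_s$ under similarities, so both properties are preserved once they hold. To make them hold, we find along each relevant trajectory a long time window in which the motion of $m$ is negligible on the scale of the particle. This yields a Harnack inequality, and hence a Laplace principle that is uniform in time. Superharmonicity then allows us to compare the density with its reflections, which makes the map from the past of $m$ to its present value a contraction.

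Several ingredients have precedents. Sun \cite{Sun} writes the diffusion in \eqref{eq:CBO} as a sum of squares of affine vector fields, and shows that motion of $m$ regularizes the law. Our change of measure, with its factor $t^{-3/2}$, is the usual one for weakly subcritical branching processes in random environment \cite{GKV}. The reflection argument is a version of the method of moving planes of Alexandrov, Serrin \cite{Serrin}, and Gidas, Ni and Nirenberg \cite{GNN}. Using a preserved sign of second derivatives to compare two diffusion coefficients is familiar from option pricing \cite{EJS}.

\section{Structural assumptions and a first bound on the consensus point}\label{sec:assumptions}

\begin{defn}[\cite{Baldi,GHV}]\label{def:O}
For $q,\ell\ge0$, the class $\cO(q,\ell)$ consists of the functions $f\colon\R^d\to\R$, bounded from below, for which there are constants $L_f,c_a,c_b,C_a,C_b>0$ such that, for all $x,y\in\R^d$,
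\begin{gather*}
|f(x)-f(y)|\le L_f(1+|x|+|y|)^q|x-y|,\\
c_b|x|^\ell-C_b\le f(x)-\inf f\le c_a|x|^\ell+C_a.
\end{gather*}
\end{defn}

From now on $\ell>0$ and $f$ has a unique global minimizer. After a translation and the addition of a constant, $x_*=0$ and $f(0)=0$.

\begin{prop}[{\cite[Theorem 1.1]{Baldi}, \cite[Theorem 2.3]{GHV}}]\label{prop:WP}
Let $\beta,T>0$ and $\E|X_0|^2<\infty$. Problem \eqref{eq:CBO}--\eqref{eq:m} has a strong solution on $[0,T]$, unique among those with bounded consensus point. For this solution $m$ is continuous and $\E\sup_{t\le T}|X_t|^2<\infty$.
\end{prop}

These solutions patch together to a solution on $[0,\infty)$, which is the one we consider. For a schedule, we restart the equation at each jump of $\beta_t$.

\begin{lemma}\label{lem:poly}
For a fixed $\beta>0$, or for any schedule, $|m_t|\le C(1+t)^{2/\ell}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
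Choose $C_1\ge2$ such that $f(x)-\sup_{B_R}f\ge c_b|x|^\ell/2$ whenever $R\ge1$ and $|x|\ge C_1R$. Let $b=c_b\inf_t\beta_t/2$. Suppose that $R\ge1$ and $|m_t|\ge C_1R$, and put $n=m_t/|m_t|$. By \eqref{eq:m},
\[
\int(x-m_t)\cdot n\;e^{-\beta_tf(x)}\,\de\rho_t(x)=0 .
\]
The factor $(x-m_t)\cdot n$ is at most $-|m_t|/2$ on $B_R$, is at most $|x|$ everywhere, and is positive only if $|x|>|m_t|$. Hence
\begin{equation}\label{eq:balance}
\frac{|m_t|}{2}\,\rho_t(B_R)\le\int_{|x|\ge|m_t|}|x|\,e^{-b|x|^\ell}\,\de\rho_t(x)\qquad\text{if }R\ge1,\ |m_t|\ge C_1R.
\end{equation}

Let $\zeta(x)=\exp(-(1+|x|^2)^{\ell/4})$. Outside some ball $B_{R_1}$, with $R_1\ge1$, we have $\Delta\zeta\ge|\nabla\zeta|^2/(2\zeta)$. Completing the square gives $\cL_m\zeta\ge-\lambda^2\zeta/(2\theta)$ there, for every $m$. On $B_{R_1}$ we have $\cL_m\zeta\ge-C(1+|m|^2)$. Moreover,
\[
(1+|m_t|^2)\,\rho_t(B_{R_1})\le C\,\E\,\zeta(X_t).
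\]
This is clear if $|m_t|\le C_1R_1$, and otherwise follows from \eqref{eq:balance} and $|x|^2e^{-b|x|^\ell}\le C\zeta(x)$. By It\^o's formula, $\frac{\de}{\de t}\E\,\zeta(X_t)\ge-C\,\E\,\zeta(X_t)$ almost everywhere, so $\E\,\zeta(X_t)\ge ce^{-Ct}$.

Since $\rho_t(B_R)\ge\E\,\zeta(X_t)-\exp(-R^{\ell/2})$, we obtain $\rho_t(B_R)\ge ce^{-Ct}$ for $R=C_2(1+t)^{2/\ell}$ with $C_2$ large. By \eqref{eq:balance}, either $|m_t|\le C_1R$, or $ce^{-Ct}\le Ce^{-b|m_t|^\ell/2}$. The claim holds in both cases.
\end{proof}

\section{The linear equation as a flow of similarities}\label{sec:flow}

In this section $m\colon[0,\infty)\to\R^d$ is an arbitrary deterministic, right-continuous, locally bounded path, and $\rho_t$ is the law of the solution of \eqref{eq:CBO}. Relation \eqref{eq:m} is not used. We assume \eqref{eq:alpha}, so that $0<2\alpha<d-2$, and we set
\[
\nu\coloneqq(d-2)\theta=\lambda+2\theta\alpha,\qquad I(\rho)\coloneqq\sup_{y\in\R^d}\int|x-y|^{-2\alpha}\,\de\rho(x).
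\]
A probability measure $\rho$ with a bounded density satisfies $I(\rho)<\infty$.

Let $B^0$ and $A^{ij}$, $i<j$, be independent real Brownian motions, independent of $X_0$. Complete $A$ to an antisymmetric matrix, and put $\Gamma=\sqrt{2\theta}\,(B^0I_d+A)$. Let $(\cF_t)$ be the filtration generated by $X_0$ and $\Gamma$. For $y\in\R^d$ we have $(\de A\,y)(\de A\,y)^\top=(|y|^2I_d-yy^\top)\,\de t$ and $\de A\,\de A=-(d-1)I_d\,\de t$. Therefore
\begin{equation}\label{eq:rules}
(\de\Gamma\,y)(\de\Gamma\,y)^\top=2\theta|y|^2I_d\,\de t,\qquad \de\Gamma\,\de\Gamma=-2\nu I_d\,\de t .
\end{equation}

\begin{lemma}\label{lem:flow}
The solution of
\begin{equation}\label{eq:linear}
\de X_t=(\de\Gamma_t-\lambda\,\de t)(X_t-m_t),\qquad X_0\sim\rho_0,
\end{equation}
has law $\rho_t$ at time $t$. Its flow $\Phi_{s,t}$ is affine, with linear part $G_tG_s^{-1}$, where
\[
G_t=g_tO_t,\qquad g_t=\exp\bigl(2\theta\alpha t+\sqrt{2\theta}\,B^0_t\bigr),
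\]
and $O$ is a process of orthogonal matrices independent of $g$. For $|y|=1$, the process $O_ty$ is a Brownian motion on the unit sphere, with generator $\theta\Delta_{\mathbb S^{d-1}}$.
\end{lemma}

\begin{proof}
By \eqref{eq:rules}, equations \eqref{eq:linear} and \eqref{eq:CBO} have the same generator $\cL_{m_t}$. The martingale problem is well posed, because the coefficients of \eqref{eq:CBO} are Lipschitz in $x$. Differences of solutions of \eqref{eq:linear} are propagated by the solution of $\de G=(\de\Gamma-\lambda\,\de t)G$ with $G_0=I_d$. Let
\[
\de O=\bigl(\sqrt{2\theta}\,\de A-\theta(d-1)\,\de t\bigr)O,\qquad O_0=I_d .
\]
It\^o's formula gives $\de(O^\top O)=0$ and the stated generator for $O_ty$. Since $2\theta\alpha+\theta-\theta(d-1)=-\lambda$, it also gives $G=gO$.
\end{proof}

Henceforth $X$ denotes the solution of \eqref{eq:linear}. We define
\begin{equation}\label{eq:P}
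P_{s,t}\varphi(x)\coloneqq\E\,\varphi(\Phi_{s,t}x),\qquad P^*_{s,t}u(x)\coloneqq\E\bigl[(g_t/g_s)^{-d}\,u(\Phi_{s,t}^{-1}x)\bigr].
\end{equation}
For non-negative $\varphi$ and $u$ we have $\int\varphi\,P^*_{s,t}u=\int u\,P_{s,t}\varphi$, whether or not $u$ is integrable.

The next lemma removes the exponential decay and confines the effect of $m$ to a clock.

\begin{lemma}\label{lem:tilt}
Fix $t>0$ and $y\in\R^d$. Let $z$ solve $z_s'=\nu(z_s-m_s)$ on $[0,t]$ with $z_t=y$, and set
\[
a_s=m_s-z_s,\qquad \eta_s=G_s^{-1}(X_s-z_s),\qquad \de\Q=e^{\theta\alpha^2t}g_t^{-\alpha}\,\de\prob .
\]
Then $\Q$ is a probability measure, and for every $s\le t$ and every $\cF_s$-measurable $Y\ge0$,
\begin{equation}\label{eq:tilt}
\E\,Y=e^{-\theta\alpha^2s}\,\E_\Q[g_s^\alpha Y].
\end{equation}
Under $\Q$, the variable $X_0$ has law $\rho_0$, the process $(2\theta)^{-1/2}\log g$ is a standard Brownian motion independent of $X_0$, and $\eta$ is an isotropic martingale with clock
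\begin{equation}\label{eq:clock}
\Theta_s=2\theta\int_0^s|a_u|^2g_u^{-2}\,\de u .
\end{equation}
\end{lemma}

\begin{proof}
The process $e^{\theta\alpha^2s}g_s^{-\alpha}=\exp(-\alpha\sqrt{2\theta}B^0_s-\theta\alpha^2s)$ is an exponential martingale. This gives \eqref{eq:tilt} and, by Girsanov's theorem, the claims on $X_0$ and $g$. It also shows that $\tilde\Gamma_s=\Gamma_s+2\theta\alpha sI_d$ has under $\Q$ the law that $\Gamma$ has under $\prob$. Since $\de\Gamma-\lambda\,\de s=\de\tilde\Gamma-\nu\,\de s$ and $z'=-\nu a$,
\[
\de(X-z)=(\de\tilde\Gamma-\nu\,\de s)(X-z)-\de\tilde\Gamma\,a+2\nu a\,\de s .
\]
By the second rule in \eqref{eq:rules}, the process $G_s\bigl(\eta_0-\int_0^sG_u^{-1}\,\de\tilde\Gamma_u\,a_u\bigr)$ solves the same linear equation. Thus $\de\eta=-G^{-1}\,\de\tilde\Gamma\,a$, and the first rule in \eqref{eq:rules} gives \eqref{eq:clock}.
\end{proof}

We write $\eta_s=\eta_0+W_{\Theta_s}$. The processes $W$ and $\Theta$ are not independent, and we shall only use pathwise bounds on $W$. We first reduce all admissible solutions to the case $I(\rho_0)<\infty$. For smoother objectives, much stronger regularization is proved in \cite{Sun}.

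\begin{lemma}\label{lem:reg}
If $m$ is not constant on $[0,t)$, then $I(\rho_t)<\infty$.
\end{lemma}

\begin{proof}
As $y$ varies, the function $a$ of Lemma~\ref{lem:tilt} ranges over a finite-dimensional affine subspace of $L^2([0,t];\R^d)$. This subspace does not contain $0$, because $a=0$ forces $z$, and then $m$, to be constant. So $\int_0^t|a_u|^2\,\de u\ge c$ uniformly in $y$.

On the event $E_n=\{n-1\le\max_{s\le t}|\log g_s|<n\}$ we therefore have $\Theta_t\ge ce^{-2n}$. Choose $p>1$ with $2\alpha p<d-2$. By \eqref{eq:tilt}, H\"older's inequality and \eqref{eq:BM},
\[
\E|X_t-y|^{-2\alpha}\le\E_\Q\bigl[g_t^{-\alpha}|\eta_t|^{-2\alpha}\bigr]\le C\sum_{n\ge1}e^{3\alpha n}\,\Q(E_n)^{1-1/p}.
\]
The sum converges, since $\Q(E_n)$ has Gaussian decay, and it does not depend on $y$.
\end{proof}

From now on we apply Lemma~\ref{lem:tilt} with $y=0$. Then
\begin{equation}\label{eq:z}
z_s=\int_s^t\nu e^{-\nu(u-s)}m_u\,\de u,\qquad X_t=G_t\eta_t .
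\end{equation}
By \eqref{eq:BM}, every isotropic $\Q$-martingale $\hat\eta$ with $\hat\eta_0=X_0-z_0$ satisfies
\begin{equation}\label{eq:negmom}
\E_\Q\sup_{s\le t}|\hat\eta_s|^{-2\alpha}\le C\,I(\rho_0).
\end{equation}
Applying Lemma~\ref{lem:tilt} and \eqref{eq:BM} to the equation started from $x$ at time $s$, we also get
\begin{equation}\label{eq:super}
P_{s,t}\bigl(|\cdot|^{-\alpha}\bigr)(x)\le Ce^{-\theta\alpha^2(t-s)}|x-z_s|^{-\alpha}.
\end{equation}
This rate of decay is sharp up to a power of $t$.

\begin{lemma}\label{lem:lower}
If $|m_t|$ grows at most polynomially, then $\int\psi\,\de\rho_t\ge t^{-C}e^{-\theta\alpha^2t}$ for all large $t$.
\end{lemma}

\begin{proof}
Let $K=1+\sup_{s\le t}|m_s|$, so that $|z_s|\le K$ and $|a_s|\le2K$. Choose $R_0$ with $\rho_0(B_{R_0})\ge1/2$. By the reflection principle for Brownian motion, the event
\[
E=\bigl\{|X_0|\le R_0,\ \ \log g_s\ge-1\text{ for all }s\le t,\ \ 0\le\log g_t\le1\bigr\}
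\]
satisfies $\Q(E)\ge ct^{-3/2}$ for $t\ge1$. On $E$ we have $\Theta_t\le CK^2t$, and the probability that $|W|$ exceeds $Kt$ before time $CK^2t$ is at most $Ce^{-ct}$. So, for large $t$, with $\Q$-probability at least $ct^{-3/2}$ we have both $g_t\ge1$ and $|X_t|<R\coloneqq3(R_0+K+Kt)$. By \eqref{eq:tilt}, $\rho_t(B_R)\ge ct^{-3/2}e^{-\theta\alpha^2t}$. Since $R$ grows at most polynomially in $t$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:A} through a Harnack inequality}\label{sec:harnack}

Set $\alpha_0=2$ if $\alpha>2$, and $\alpha_0=\alpha/2$ otherwise. Let $\Lambda=3^dd/\alpha_0$, and let $\cA$ be the set of Borel functions $u\colon\R^d\to[0,\infty]$ such that
\begin{equation}\label{eq:A1}
\frac1{|B_R|}\int_{B_R(x)}u\le\Lambda\,u(x)\qquad\text{for all }x\in\R^d,\ R>0 .
\end{equation}
This is Muckenhoupt's $A_1$ condition \cite{Muck} with a fixed constant. The set $\cA$ is closed under mixtures and under composition with similarities. By \eqref{eq:P}, it is therefore invariant under $P^*_{s,t}$, whatever the path $m$.

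If $u\in\cA$, then $\int_{B_R}u\le\Lambda|B_1|(1+R)^d(1+|x|)^du(x)$ for all $x$ and $R$. Integrating against $(d+1)(1+R)^{-d-2}\,\de R$ gives the Harnack inequality
\begin{equation}\label{eq:harnack}
u(x)\ge c_0(1+|x|)^{-d}\int\psi u,\qquad c_0\coloneqq\bigl((d+1)\Lambda|B_1|\bigr)^{-1}.
\end{equation}
Our aim is to approximate $\rho_t$ by an element of $\cA$. We begin with a motionless consensus point.

\begin{lemma}\label{lem:kernel}
For $L\ge1$ and $y\ne0$ there is a function $S_{L,y}\in\cA$, depending measurably on $y$, such that
\begin{equation}\label{eq:kernel}
\int|x|^{-\alpha}\,\bigl|\Law(G_Ly)-S_{L,y}\,\de x\bigr|(\de x)\le C\,|y|^{-\alpha}e^{-\theta\alpha^2L-cL}.
\end{equation}
It is radial, non-increasing, smooth, and bounded together with all its derivatives. If $\alpha>2$, it is superharmonic.
\end{lemma}

\begin{proof}
It suffices to construct a single function $S$ for $|y|=1$, and to put $S_{L,y}(x)=|y|^{-d}S(x/|y|)$. The law of $O_Ly$ is within $Ce^{-cL}$ of the uniform law in total variation. It is independent of $g_L$, and $\E g_L^{-\alpha}=e^{-\theta\alpha^2L}$. We may thus replace $O_Ly$ by a uniform direction. In terms of $\xi=\log|x|$, the resulting density is
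\[
p(x)=N\exp\Bigl((\alpha-d)\xi-\frac{\xi^2}{4\theta L}\Bigr),\qquad N=\frac{e^{-\theta\alpha^2L}}{|\mathbb S^{d-1}|\sqrt{4\pi\theta L}} .
\]
Fix a small $\epsilon>0$ and a smooth non-decreasing function $\chi\colon\R\to[\alpha_0,d]$ with $\chi(v)=v$ for $|v-\alpha|\le\epsilon$, $\chi(v)=\alpha_0$ for $v\le0$, and $\chi(v)=d$ for $v\ge d$. Define
\[
S(x)=N\exp\int_0^\xi\varsigma(v)\,\de v,\qquad \varsigma(v)=\chi\Bigl(\alpha-\frac{v}{2\theta L}\Bigr)-d .
\]
Then $S=p$ for $|\xi|\le\xi_0\coloneqq2\theta\epsilon L$. For $|\xi|\ge\xi_0$, both $|x|^{d-\alpha}S$ and $|x|^{d-\alpha}p$ are at most $Ne^{-\theta\epsilon^2L-\epsilon(|\xi|-\xi_0)}$. Integration in $\xi$ gives \eqref{eq:kernel}.

The function $S$ is constant near the origin and is a multiple of $|x|^{\alpha_0-d}$ near infinity, which gives the stated regularity. As a function of $r=|x|$, $S$ is non-increasing and $r^{d-\alpha_0}S$ is non-decreasing. If $R\le|x|/2$, it follows that $S\le2^dS(x)$ on $B_R(x)$. If $R>|x|/2$, then $B_R(x)\subset B_{3R}$, and the average of $S$ over $B_{3R}$ is at most $(d/\alpha_0)S(3R)\le(d/\alpha_0)S(x)$. Thus \eqref{eq:A1} holds.

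Finally, $|x|^2\Delta S/S=\varsigma'+\varsigma(\varsigma+d-2)$. If $\alpha_0=2$, this is non-positive, because $\varsigma'\le0$ and $2-d\le\varsigma\le0$.
\end{proof}

We now construct the approximation for a general path $m$, assuming $I(\rho_0)<\infty$. Fix $t\ge1$, and let $z,a,\eta,\Q$ be as in Lemma~\ref{lem:tilt} with $y=0$. Put $L=t^{1/3}$ and $J=\lfloor L\rfloor$. For $j=0,\dots,J-1$ define
\[
s_j=jL^2,\qquad r_j=s_j+L\le t,\qquad \delta_j=\Bigl(\int_{s_j}^{r_j}|a_u|^2\,\de u\Bigr)^{1/2}.
\]
The numbers $\delta_j$ are deterministic. Consider the stopping time
\[
\tau=\min\bigl\{s_j:\ \delta_j\le e^{-(2\theta+1)L}g_{s_j}\bigr\},\qquad\min\emptyset=\infty .
\]
The vectors $Y_j=X_{s_j}-z_{s_j}$ are almost surely non-zero by \eqref{eq:negmom}, and we set
\begin{equation}\label{eq:U}
U_t\coloneqq\sum_{j=0}^{J-1}\int P^*_{r_j,t}\bigl[S_{L,y}(\,\cdot-z_{r_j})\bigr]\;\prob(\tau=s_j,\ Y_j\in\de y).
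\end{equation}

\begin{prop}\label{prop:approx}
The function $U_t$ belongs to $\cA$, satisfies $\int|x|^{-\alpha}U_t\le Ce^{-\theta\alpha^2t}$, and
\begin{equation}\label{eq:approx}
\Bigl|\int\varphi\,\de\rho_t-\int\varphi\,U_t\Bigr|\le C\|\varphi\|\exp\bigl(-\theta\alpha^2t-c\,t^{1/3}\bigr).
\end{equation}
The constants depend only on $d,\lambda,\theta$ and $I(\rho_0)$, and not on the path $m$.
\end{prop}

\begin{proof}
The invariance properties of $\cA$ give $U_t\in\cA$. Let $\|\varphi\|=1$. Since $\alpha+1\le d$, we have $|\varphi(x)|\le|x|^{-\alpha}$ and $|\nabla\varphi(x)|\le|x|^{-\alpha-1}$. The random function $F(v)=g_t^\alpha\varphi(G_tv)$ obeys the same two bounds. With $\gamma=\alpha/(1+\alpha)$, it follows that
\begin{equation}\label{eq:F}
|F(v)|\le|v|^{-\alpha},\qquad|F(v)-F(v')|\le C|v-v'|^\gamma\bigl(|v|^{-\alpha-\gamma}+|v'|^{-\alpha-\gamma}\bigr).
\end{equation}
For the second inequality, use the gradient bound if $|v-v'|\le\frac12\min\{|v|,|v'|\}$, and the first inequality otherwise. By \eqref{eq:tilt} and \eqref{eq:z},
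\begin{equation}\label{eq:rep}
\int\varphi\,\de\rho_t=e^{-\theta\alpha^2t}\,\E_\Q F(\eta_t).
\end{equation}

\smallskip
\emph{Step 1: the event $\{\tau=\infty\}$ is negligible.} Let
\begin{align*}
E_1&=\bigl\{e^{-(2\theta+1)L}<\delta_j/g_{s_j}<e^{2L}\text{ for all }j\bigr\},\\
E_2&=\bigl\{\textstyle\max_{[s_j,r_j]}g>e^Lg_{s_j}\text{ for some }j\bigr\}.
\end{align*}
On $E_1$, each $\log g_{s_j}$ lies in a deterministic interval of length $(2\theta+3)L$. Under $\Q$, the increments $\log g_{s_{j+1}}-\log g_{s_j}$ are independent Gaussian variables of variance $2\theta L^2$. Hence $\Q(E_1)\le\pi_0^{J-1}$ for some $\pi_0=\pi_0(\theta)<1$. Also $\Q(E_2)\le Je^{-L/(4\theta)}$.

On $\{\tau=\infty\}\setminus(E_1\cup E_2)$ there is an index $j$ with $\delta_j\ge e^{2L}g_{s_j}\ge e^L\max_{[s_j,r_j]}g$. By \eqref{eq:clock}, $\Theta_t\ge2\theta e^{2L}$ on this event. Using \eqref{eq:BM}, \eqref{eq:negmom} and the Cauchy--Schwarz inequality, we get
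\[
\E_\Q\bigl[|F(\eta_t)|;\tau=\infty\bigr]\le\E_\Q\sup_{u\ge2\theta e^{2L}}|\eta_0+W_u|^{-\alpha}+C\,\Q(E_1\cup E_2)^{1/2}\le Ce^{-cL}.
\]

\smallskip
\emph{Step 2: the motion of $m$ in the selected window can be discarded.} Define the isotropic martingale
\[
\hat\eta_s=\eta_0+\int_0^s\mathbf 1_{\{u\notin(\tau,\tau+L]\}}\,\de\eta_u .
\]
It equals $\eta$ on $\{\tau=\infty\}$, while $\eta_t-\hat\eta_t=\eta_{r_j}-\eta_{s_j}$ on $\{\tau=s_j\}$. On the latter event,
\[
\E_\Q\bigl[|\eta_{r_j}-\eta_{s_j}|^2\,\big|\,\cF_{s_j}\bigr]=2d\theta\,g_{s_j}^{-2}\int_{s_j}^{r_j}|a_u|^2e^{4\theta(u-s_j)}\,\de u\le2d\theta\,e^{-2L}.
\]
The exponents $2/\gamma$ and $2\alpha/(\alpha+\gamma)$ are conjugate. So \eqref{eq:F}, H\"older's inequality and \eqref{eq:negmom} give
\[
\E_\Q|F(\eta_t)-F(\hat\eta_t)|\le Ce^{-\gamma L}.
\]
Together with Step 1, \eqref{eq:rep} and \eqref{eq:tilt}, this proves
\begin{equation}\label{eq:step2}
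\Bigl|\int\varphi\,\de\rho_t-\sum_j\E\bigl[\varphi(G_t\hat\eta_t);\tau=s_j\bigr]\Bigr|\le Ce^{-\theta\alpha^2t-cL}.
\end{equation}

\smallskip
\emph{Step 3: replacement of the kernel in the window.} We have $X_t=\Phi_{r_j,t}(z_{r_j}+G_{r_j}\eta_{r_j})$, and the linear part of $\Phi_{r_j,t}$ is $G_tG_{r_j}^{-1}$. On $\{\tau=s_j\}$, therefore,
\[
G_t\hat\eta_t=X_t-G_t(\eta_{r_j}-\eta_{s_j})=\Phi_{r_j,t}\bigl(z_{r_j}+G_{r_j}G_{s_j}^{-1}Y_j\bigr).
\]
Under $\prob$, the objects $\cF_{s_j}$, $G_{r_j}G_{s_j}^{-1}$ and $\Phi_{r_j,t}$ are independent, and the second has the law of $G_L$. The $j$-th term of the sum in \eqref{eq:step2} thus equals
\[
\int\E\bigl[P_{r_j,t}\varphi(z_{r_j}+G_Ly)\bigr]\;\prob(\tau=s_j,\ Y_j\in\de y).
\]
Replacing $\Law(G_Ly)$ by $S_{L,y}\,\de x$ turns the sum into $\int\varphi\,U_t$. By \eqref{eq:super}, \eqref{eq:kernel} and \eqref{eq:tilt}, the total error is at most
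\[
Ce^{-cL}\sum_je^{-\theta\alpha^2(t-s_j)}\,\E\bigl[|Y_j|^{-\alpha};\tau=s_j\bigr]=Ce^{-\theta\alpha^2t-cL}\,\E_\Q\bigl[|\eta_\tau|^{-\alpha};\tau<\infty\bigr].
\]
The last expectation is bounded by \eqref{eq:negmom}, and \eqref{eq:approx} follows. The same computation, with $\int|x|^{-\alpha}S_{L,y}\le C|y|^{-\alpha}e^{-\theta\alpha^2L}$ in place of \eqref{eq:kernel}, bounds $\int|x|^{-\alpha}U_t$.
\end{proof}

Since $\|\psi\|<\infty$, Lemma~\ref{lem:lower} shows that the error in \eqref{eq:approx} is small relative to the remaining mass. We obtain the following statement, in which the constants may depend on the solution.

\begin{cor}\label{cor:profile}
Suppose that $I(\rho_0)<\infty$ and that $|m_t|$ grows at most polynomially. Let $N_t=\int\psi U_t$. For all large $t$ we have $t^{-C}\le e^{\theta\alpha^2t}N_t\le C$, and the function $u_t=U_t/N_t\in\cA$ satisfies $\int\psi u_t=1$ and
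\begin{equation}\label{eq:profile}
\Bigl|\frac1{N_t}\int\varphi\,\de\rho_t-\int\varphi\,u_t\Bigr|\le C\|\varphi\|\exp(-c\,t^{1/3}).
\end{equation}
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We treat fixed $\beta$ and schedules together. By Lemma~\ref{lem:reg}, after shifting the origin of time we may assume $I(\rho_0)<\infty$. By Lemma~\ref{lem:poly}, Corollary~\ref{cor:profile} applies. Testing \eqref{eq:profile} with $\psi$ and with Lipschitz cut-off functions, and using \eqref{eq:harnack}, we see that $\rho_t(D)/N_t$ is eventually bounded above and away from zero, for every ball $D$. This proves (i). In the same way,
\begin{equation}\label{eq:harnackrho}
\limsup_{t\to\infty}\frac{\int\psi\,\de\rho_t}{\rho_t(B_r)}\le C_*r^{-d}\qquad\text{for }0<r\le1,
\end{equation}
where $C_*$ depends only on $d,\lambda,\theta$.

Given $\varrho>0$, choose $\kappa>0$ such that $f(x)\ge2\kappa(1+|x|^\ell)$ for $|x|\ge\varrho$. Then choose $r\le1$ such that $f\le\kappa$ on $B_r$. For every $\beta>0$,
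\[
|\cM_\beta(\rho_t)|\le\varrho+H_\varrho(\beta)\,\frac{\int\psi\,\de\rho_t}{\rho_t(B_r)},\qquad H_\varrho(\beta)\coloneqq\sup_{x}\,(1+|x|)^{d+2}e^{-\beta\kappa(1+|x|^\ell)} .
\]
The function $H_\varrho$ is finite and vanishes as $\beta\to\infty$. By \eqref{eq:harnackrho}, (ii) holds with
\[
\varepsilon(\beta)=\beta^{-1}+\inf_{\varrho>0}\bigl(\varrho+C_*r(\varrho)^{-d}H_\varrho(\beta)\bigr).
\]
If $\beta_t\to\infty$, the same inequality gives $\limsup_{t\to\infty}|m_t|\le\varrho$ for every $\varrho>0$.
\end{proof}

\section{A reflection principle and the proof of Theorem~\ref{thm:B}}\label{sec:reflection}

In this section $\alpha>2$. Then $\alpha_0=2$, and the constant $c_0$ in \eqref{eq:harnack} depends only on $d$. We put $\lambda'=\lambda+4\theta$. We say that a function $u$ \emph{favours} a closed half-space $H$ if $u(x)\ge u(\sigma x)$ for all $x\in H$, where $\sigma$ is the reflection in $\partial H$.

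\begin{prop}\label{prop:reflection}
Let $m$ be continuous and $I(\rho_0)<\infty$. Let $t\ge1$, $k\ge0$, $0\le\mu<\lambda'$, and let $n$ be a unit vector such that
\[
m_s\cdot n\le ke^{\mu(t-s)}\qquad\text{for all }s\in[0,t].
\]
Then $U_t$ favours $\{x\cdot n\le h\}$ for every $h\ge k'\coloneqq k/(1-\mu/\lambda')$.
\end{prop}

\begin{proof}
Let $h_s$ solve $h_s'=\lambda'(m_s\cdot n-h_s)$ on $[0,t]$ with $h_t=h$. The function $b_s=h_s-k'e^{\mu(t-s)}$ satisfies $b'\le-\lambda'b$ and $b_t\ge0$, so $b\ge0$ on $[0,t]$. In view of \eqref{eq:z},
\begin{equation}\label{eq:side}
\max\{m_s\cdot n,\ z_s\cdot n\}\le ke^{\mu(t-s)}\le h_s\qquad\text{for }s\in[0,t].
\end{equation}

By \eqref{eq:U}, it suffices to prove the claim for $u(t,\cdot)$, where
\[
u(s,\cdot)=P^*_{r,s}\bigl[S_{L,y}(\,\cdot-z_r)\bigr],\qquad r\le s\le t,
\]
with $r=r_j$ and $y\neq0$ fixed. By \eqref{eq:P} and Lemma~\ref{lem:kernel}, $u$ and its spatial derivatives are bounded and continuous. Moreover $\Delta u\le0$, because similarities preserve superharmonicity. The function $u$ solves the Fokker--Planck equation weakly, and hence classically:
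\[
\partial_su=\theta|x-m_s|^2\Delta u+\lambda'(x-m_s)\cdot\nabla u+d(\lambda+2\theta)u .
\]
Let $\sigma_sx=x+2(h_s-x\cdot n)n$ and $\tilde u(s,x)=u(s,\sigma_sx)$. The chain rule gives
\begin{align*}
\partial_s\tilde u={}&\theta|\sigma_sx-m_s|^2\Delta\tilde u+\lambda'(x-m_s)\cdot\nabla\tilde u+d(\lambda+2\theta)\tilde u\\
&-2\bigl(h_s'+\lambda'(h_s-m_s\cdot n)\bigr)\,n\cdot\nabla\tilde u,
\end{align*}
and the last term vanishes by the choice of $h_s$. For $x\cdot n\le h_s$, \eqref{eq:side} gives $|\sigma_sx-m_s|\ge|x-m_s|$. Since $\Delta\tilde u\le0$, the bounded function $v=u-\tilde u$ satisfies
\[
\partial_sv\ge\theta|x-m_s|^2\Delta v+\lambda'(x-m_s)\cdot\nabla v+d(\lambda+2\theta)v\qquad\text{in }\{x\cdot n<h_s\}.
\]
It vanishes on $\{x\cdot n=h_s\}$. At $s=r$ it is non-negative on the half-space, since $S_{L,y}$ is radial and non-increasing and $z_r\cdot n\le h_r$.

For $M$ large and any $\epsilon>0$, the function $v+\epsilon e^{Ms}(1+|x|^2)$ satisfies the same differential inequality strictly. It is positive at $s=r$, on the moving hyperplane, and for large $|x|$, so it cannot have a first zero. Letting $\epsilon\to0$ gives $v(t,\cdot)\ge0$ on $\{x\cdot n\le h\}$.
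\end{proof}

For $k\ge0$, let $\cA_k$ be the set of functions $u\in\cA$ with $\int\psi u=1$ that favour every closed half-space containing the cube $[-k,k]^d$. We show that a nearly Gaussian weight places the weighted mean of such a function well inside the cube, up to the odd part of the weight.

\begin{lemma}\label{lem:contraction}
Let $k\ge0$ and $u\in\cA_k$.
\begin{enumerate}[\upshape(i)]
\item If $v$ is even and $|v(x)|\le(1+|x|)^{-d-2}$, then $\bigl|\int x\,vu\bigr|_\infty\le2d^{3/2}k$.
\item Let $w_0(x)=\exp(-\frac12\sum_i\kappa_ix_i^2)$, with all $\kappa_i>0$. There are $\epsilon_1,c_1\in(0,1)$ and $C_1>0$, depending only on $d$ and the $\kappa_i$, with the following property. If $\omega\ge0$ and the Borel function $w$ satisfies
\begin{equation}\label{eq:w}
|w(x)-w_0(x)|\le\epsilon_1(1+|x|)^{-d-2},\qquad|w(x)-w(-x)|\le\omega\,(1+|x|)^{-d-2},
\end{equation}
then $Z\coloneqq\int wu\in[C_1^{-1},C_1]$ and
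\[
\Bigl|\frac1Z\int x\,wu\Bigr|_\infty\le(1-c_1)k+C_1\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\varrho=2\sqrt d\,k$ and $Tx=(1+\varrho/|x|)x$ for $x\neq0$. The hyperplanes bisecting the segments $[x,Tx]$ and $[-x,Tx]$ lie at distances $|x|+\varrho/2$ and $\varrho/2$ from the origin, in the direction of $x$. The cube lies in the closed ball of radius $\varrho/2$. Hence $u(Tx)\le\min\{u(x),u(-x)\}$, and
\[
\bigl(u(x)-u(-x)\bigr)_+\le u(x)-u(Tx)\qquad\text{for a.e.\ }x.
\]
Since $v$ is even, $\int x_ivu=\frac12\int x_iv(x)(u(x)-u(-x))\,\de x$. Put $\Omega(r)=r_+^d(1+r_+)^{-d-2}$. In polar coordinates,
\begin{align*}
\Bigl|\int x_ivu\Bigr|&\le\int|x|(1+|x|)^{-d-2}\bigl(u(x)-u(Tx)\bigr)\,\de x\\
&=\int\frac{\Omega(|x|)-\Omega(|x|-\varrho)}{|x|^{d-1}}\,u(x)\,\de x .
\end{align*}
Now $\Omega(r)-\Omega(r-\varrho)\le(r^d-(r-\varrho)_+^d)(1+r)^{-d-2}\le d\varrho\,r^{d-1}(1+r)^{-d-2}$. So the last integral is at most $d\varrho\int\psi u=2d^{3/2}k$.

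(ii) By \eqref{eq:harnack} and $\int\psi u=1$, we have $c\le Z\le C$ for small $\epsilon_1$, and the vector $M=Z^{-1}\int x\,wu$ satisfies $|M|_\infty\le C_2$. This proves the claim when $k\ge2C_2$, for any $c_1\le1/2$.

Let $k\le2C_2$, and let $\sigma$ be the reflection in $\{x_1=k\}$. Then $w_0(\sigma x)=w_0(x)e^{-2\kappa_1k(k-x_1)}$. Since $u$ favours $\{x_1\le k\}$,
\begin{align*}
\int(x_1-k)w_0u&=\int_{x_1<k}(k-x_1)\bigl[(w_0u)(\sigma x)-(w_0u)(x)\bigr]\,\de x\\
&\le-\int_{x_1<k}(k-x_1)\bigl(1-e^{-2\kappa_1k(k-x_1)}\bigr)w_0u\,\de x\le-c_2k .
\end{align*}
In the last step we kept only the unit ball centred at $(-2,0,\dots,0)$, where $k-x_1\ge1$, and used \eqref{eq:harnack} and $k\le2C_2$. We split $w-w_0$ into its even and odd parts, and apply (i) to the even part. This gives
\begin{align*}
Z(M_1-k)&=\int(x_1-k)w_0u+\int x_1(w-w_0)u-k\int(w-w_0)u\\
&\le-c_2k+(2d^{3/2}+1)\,\epsilon_1k+\omega/2 .
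\end{align*}
For small $\epsilon_1$ we conclude that $M_1\le(1-c_1)k+C_1\omega$. The same argument bounds $\pm M_i$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
As before, we may assume $I(\rho_0)<\infty$. Equation \eqref{eq:CBO} is invariant under rotations and dilations. We choose orthonormal coordinates in which the Hessian of $f$ at $0$ is $\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. The process $\sqrt\beta X_t$ solves \eqref{eq:CBO} with the path $\hat m_t=\sqrt\beta\,m_t$, and $\hat m_t$ is its weighted mean for the weight
\[
w_\beta(x)=\exp\bigl(-\beta f(x/\sqrt\beta)\bigr).
\]

We first check \eqref{eq:w}. Let $\ell'=\min\{\ell,2\}$. The hypotheses give $f(y)\ge c\min\{|y|^2,|y|^{\ell'}\}$, so
\[
w_\beta(x)\le\exp\bigl(-c\min\{|x|^2,|x|^{\ell'}\}\bigr)\qquad\text{for all }\beta\ge1 .
\]
Also $w_\beta\to w_0$ locally uniformly as $\beta\to\infty$. Hence the first condition in \eqref{eq:w} holds for $\beta\ge\beta_0(f,d)\ge1$. Taylor's formula and the growth of $f$ give $|f(y)-f(-y)|\le C|y|^3(1+|y|^\ell)$. So the second condition holds with
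\begin{equation}\label{eq:omega}
\omega=C(f,d)\,\beta^{-1/2}\quad\text{in general},\qquad\omega=0\quad\text{if $f$ is even}.
\end{equation}

Fix $\beta\ge\beta_0$, and let $u_t$ be given by Corollary~\ref{cor:profile} for the rescaled process. Set
\[
\mu=\frac{c_1\lambda'}2,\qquad\vartheta=\frac{1-c_1}{1-c_1/2}<1,\qquad k_t=\sup_{s\le t}e^{-\mu(t-s)}|\hat m_s|_\infty .
\]
For every unit vector $n$ and $s\le t$ we have $\hat m_s\cdot n\le|n|_1k_te^{\mu(t-s)}$. A half-space $\{x\cdot n\le h\}$ contains $[-k,k]^d$ exactly when $h\ge|n|_1k$. Proposition~\ref{prop:reflection} therefore gives $u_t\in\cA_k$ with $k=k_t/(1-c_1/2)$.

The norms $\|w_\beta\|$ and $\|x_iw_\beta\|$ are finite, because $f\in\cO(q,\ell)$ with $\ell>0$. By \eqref{eq:profile} and Lemma~\ref{lem:contraction}(ii),
\begin{equation}\label{eq:contract}
|\hat m_t|_\infty\le\vartheta k_t+C_1\omega+C\exp(-c\,t^{1/3})
\end{equation}
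for large $t$, and hence for all $t\ge0$ after enlarging $C$. We write \eqref{eq:contract} at time $s\le t$, multiply by $e^{-\mu(t-s)}$, and use $e^{-\mu(t-s)}k_s\le k_t$. Taking the supremum over $s$ gives
\[
(1-\vartheta)k_t\le C_1\omega+C\sup_{s\le t}\exp\bigl(-\mu(t-s)-c\,s^{1/3}\bigr).
\]
Distinguishing $s\le t/2$ from $s\ge t/2$, and undoing the scaling, we arrive at
\[
|m_t|\le\frac{\sqrt d\,C_1}{1-\vartheta}\,\frac{\omega}{\sqrt\beta}+C\exp(-c\,t^{1/3}).
\]
The constants $C_1$ and $\vartheta$ depend only on $f$ and $d$. In view of \eqref{eq:omega}, this proves both \eqref{eq:B1} and \eqref{eq:B2}.
\end{proof}

\begin{rem}\label{rem:sharp}
The order $1/\beta$ in \eqref{eq:B1} is optimal. Consider
\[
f(x)=\frac{|x|^2}2+\frac{x_1^3}{4(1+|x|^2)}\ \ge\ \frac38|x|^2,
\]
which satisfies the hypotheses for \eqref{eq:B1}. Let $w_\beta^{\rm odd}$ be the odd part of $w_\beta$. Then $x_1w_\beta^{\rm odd}\le0$ everywhere, and $x_1w_\beta^{\rm odd}\le-c\beta^{-1/2}$ on the unit ball centred at $(2,0,\dots,0)$. By \eqref{eq:harnack}, $\int x_1w_\beta^{\rm odd}u_t\le-c\beta^{-1/2}$. By Lemma~\ref{lem:contraction}(i), the even part contributes at most $Ck_t$. So \eqref{eq:profile} yields
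\[
|\hat m_t|_\infty\ge c\beta^{-1/2}-Ck_t-o(1)\qquad\text{as }t\to\infty,
\]
with $c,C$ depending only on $d$. Since $\hat m$ is bounded, $\limsup_tk_t=\limsup_t|\hat m_t|_\infty$. It follows that $\limsup_{t\to\infty}|m_t|\ge c/\beta$ for every $\beta\ge\beta_0$ and every admissible solution.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Baldi} A.~Baldi, \emph{An alternative approach to well-posedness of McKean--Vlasov equations arising in consensus-based optimization}, arXiv:2512.19446 (2025).

\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir, and V.~Priser, \emph{Consensus-based optimization beyond finite-time analysis}, arXiv:2509.12907 (2025).

\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. \textbf{28} (2018), 1037--1066.

\bibitem{CJLZ} J.~A.~Carrillo, S.~Jin, L.~Li, and Y.~Zhu, \emph{A consensus-based global optimization method for high dimensional machine learning problems}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), S5.

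\bibitem{EJS} N.~El Karoui, M.~Jeanblanc-Picqu\'e, and S.~E.~Shreve, \emph{Robustness of the Black and Scholes formula}, Math. Finance \textbf{8} (1998), 93--126.

\bibitem{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina, \emph{From consensus-based optimization to evolution strategies: proof of global convergence}, arXiv:2602.11677 (2026).

\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. \textbf{34} (2024), 2973--3004.

\bibitem{FS} M.~Fornasier and L.~Sun, \emph{Regularity and positivity of solutions of the consensus-based optimization equation: unconditional global convergence}, arXiv:2502.01434 (2025).

\bibitem{GKV} J.~Geiger, G.~Kersting, and V.~A.~Vatutin, \emph{Limit theorems for subcritical branching processes in random environment}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{39} (2003), 593--620.

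\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann, and U.~Vaes, \emph{Mean-field limits for consensus-based optimization and sampling}, arXiv:2312.07373 (2023).

\bibitem{GNN} B.~Gidas, W.-M.~Ni, and L.~Nirenberg, \emph{Symmetry and related properties via the maximum principle}, Comm. Math. Phys. \textbf{68} (1979), 209--243.

\bibitem{HKS} H.~Huang, H.~Kouhkouh, and L.~Sun, \emph{Faithful global convergence for the rescaled consensus-based optimization}, arXiv:2503.08578 (2025).

\bibitem{Muck} B.~Muckenhoupt, \emph{Weighted norm inequalities for the Hardy maximal function}, Trans. Amer. Math. Soc. \textbf{165} (1972), 207--226.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. \textbf{27} (2017), 183--204.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

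\bibitem{Serrin} J.~Serrin, \emph{A symmetry problem in potential theory}, Arch. Rational Mech. Anal. \textbf{43} (1971), 304--318.

\bibitem{Sun} L.~Sun, \emph{Regularization and full support for the CBO equation with measure initial data}, arXiv:2610.35266 (2026).

\end{thebibliography}

\end{document}
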